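# Partially Collapsed Gibbs Samplers: Sharp Bounds on the Effect of Marginalization

Claude

*Autonomous unpublished manuscript*

A partially collapsed Gibbs sampler is obtained from a parent Gibbs sampler by sampling more components in some of its steps. The main theorem of van Dyk and Park (2008) asserts that this never increases the cyclic-permutation bound $\beta$ on the spectral radius. We show that the assertion can fail once there are three steps, and we replace it with optimal results. Marginalizing in $m$ steps leaves a bound of at most $\cos^{m+1}\{\arccos(\beta)/(m+1)\}$, and this function cannot be improved. For each sampler derived from an ordinary Gibbs sampler, a simple count gives the largest exponent $\kappa$ such that the new bound is at most $\beta^\kappa$ for every target, and a second count does the same for the new spectral radius. This determines exactly when the original assertion holds, and strengthens it whenever $\kappa>1$. Finally, we show that the parent's spectral radius cannot take the place of $\beta$ in such guarantees.

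## 1 Introduction

The partially collapsed Gibbs (PCG) sampler of van Dyk and Park (2008) is built by enlarging the sets of components sampled in some steps (*marginalization*), reordering the steps (*permutation*), and omitting draws that are never used (*trimming*). Trimming preserves the transition kernel, so the case for PCG rests on the effect of marginalization. A sampler with $P$ steps can be started at any of them. The resulting $P$ chains share a spectral radius $r$, but their maximal autocorrelations $\rho_0,\dots,\rho_{P-1}$ may differ. The *cyclic-permutation bound* is $\beta=\min_p\rho_p\ge r$. With a tilde denoting the marginalized sampler, Theorem 1 of van Dyk and Park states that $\tilde\beta\le\beta$.

The earliest comparisons of this kind treat blocking and collapsing at one end of an iteration (Liu *et al.*, 1994; Liu, 1994). Gaussian examples show that blocking can nevertheless increase $r$ (Liu *et al.*, 1994; Roberts and Sahu, 1997). Mak and Hobert (2026) proved that $r<1$ for a full Gibbs sampler implies $\tilde r<1$. Two quantitative estimates come from the comparison of scan orders. When $m$ extra updates are inserted into an iteration with norm $\rho$, the gap between the new norm and one is at least $(1-\rho)^2/\{4(m+1)\}$ (Kwon *et al.*, 2026, Lemma 3.5, refining Gaitonde and Mossel, 2024, Theorem 1.4). Alternatively, one can pass to the random scan, where marginalization is harmless (Mak and Hobert, 2026, Proposition 4.3), and back again. The projection inequalities in Kwon (2026, Corollary 3.1) then give $1-\tilde\beta\ge(1-\beta)/(4P^2)$.

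We show that the inequality $\tilde\beta\le\beta$ is false in general and prove three results in its place. Theorem 1 gives the exact worst case of $\tilde\beta$ for every $P$, every set of marginalized steps, and every value of $\beta$. It implies $1-\tilde\beta\ge(1-\beta)/(m+1)$, where $m$ exceeds neither the number of marginalized steps nor $P-2$. This removes the square from each of the two estimates above. Theorem 2 takes account of which components are marginalized and finds the best power of $\beta$ that can be guaranteed. Theorem 3 shows that every ordinary Gibbs sampler with at least three steps has a target for which $r$ is nearly zero, while $\tilde r$ is nearly one for all of its nontrivial blocked, collapsed, and partially collapsed versions at once.

Section 2 gives examples. Section 3 develops three tools, which we call insertion, realization, and reduction, and Section 4 uses them to prove the theorems.

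## 2 Motivating Examples

Let $X,Y,\xi,\varepsilon_1,\varepsilon_2$ be independent standard normal variables, and set
$$W=X+Y+\xi+\varepsilon_1,\qquad Z=X-Y+\xi+\varepsilon_2 .$$
The target is the nonsingular normal distribution of $(W,X,Y,Z)$. Consider the following Gibbs sampler, whose steps overlap, as van Dyk and Park allow.

**Step 1:** Draw $(X,Y,Z)$ from $p(X,Y,Z\mid W)$. (Sampler 2.1)

**Step 2:** Draw $(W,Z)$ from $p(W,Z\mid X,Y)$.

**Step 3:** Draw $(W,X,Y)$ from $p(W,X,Y\mid Z)$.

Because $X-Y$ is independent of $W$, the value of $Z$ drawn in Step 2 is independent of the initial state. Sampler 2.1 therefore produces independent draws, and $\beta=\rho_0=0$. Marginalizing $Y$ in Step 2 and trimming gives a PCG sampler.

**Step 1:** Draw $X$ from $p(X\mid W)$. (Sampler 2.2)

**Step 2:** Draw $Z$ from $p(Z\mid X)$.

**Step 3:** Draw $(W,X,Y)$ from $p(W,X,Y\mid Z)$.

Here $\mathrm E(W\mid Z)=Z/4$, $\mathrm E(Z\mid X)=X$, and $\mathrm E(X\mid W)=W/4$. Thus $W$ is an eigenfunction with eigenvalue $1/16$, and $\tilde\beta\ge\tilde r\ge1/16>\beta$.

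The example locates the gap in the original argument. Theorem 2 of van Dyk and Park correctly shows that marginalizing in Step 2 cannot increase $\rho_1$, the autocorrelation of the chain that starts with that step. It can, however, increase $\rho_0$, at which the minimum was attained.

The difficulty is not confined to overlapping steps. The main illustration of van Dyk and Park starts from the ordinary sampler that updates $W,X,Y,Z$ in turn. Before permutation and trimming, their marginalized sampler draws successively from
$$p(W\mid X,Y,Z),\quad p(X\mid W,Y,Z),\quad p(W,Y\mid X,Z),\quad p(W,Z\mid X,Y). \tag{Sampler 2.3}$$
We shall see that it has $\tilde r>\beta$ for some targets. By contrast, starting from the ordinary sampler for $(X,Y,Z)$, we may draw successively from
$$p(X,Y\mid Z),\quad p(Y,Z\mid X),\quad p(Z,X\mid Y). \tag{Sampler 2.4}$$
This sampler satisfies $\tilde\beta\le\beta^2$ and $\tilde r\le\beta^3$ for every target, and both exponents are optimal.

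## 3 Basic Tools

Let $\pi$ be the target distribution of $(X_1,\dots,X_J)$. We identify a step with the set $D\subseteq\{1,\dots,J\}$ of components on which it *conditions*. Its forward operator $E_D=\mathrm E_\pi(\,\cdot\mid X_j,\ j\in D)$ is an orthogonal projection on the space $L_0^2(\pi)$ of square-integrable functions with mean zero (Amit, 1991), and
$$E_DE_{D'}=E_{D'}E_D=E_D\qquad\text{if }D\subseteq D'. \tag{1}$$
A *sampler* is a sequence $v=(D_1,\dots,D_n)$ with $\bigcap_iD_i=\emptyset$. Its forward operator is $F_v=E_{D_1}\cdots E_{D_n}$, its maximal autocorrelation is $\|F_v\|$, and its spectral radius is $r(F_v)=\lim_k\|F_v^k\|^{1/k}$.

The parent sampler is $(C_1,\dots,C_P)$, with $P\ge2$. It is *ordinary* if the complements of the $C_p$, called its *blocks*, partition $\{1,\dots,J\}$. For $0\le p<P$, its $p$-step-lagged version is $(C_{p+1},\dots,C_P,C_1,\dots,C_p)$, whose norm is $\rho_p$. Marginalizing in Step $p$ replaces $C_p$ with a proper subset.

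**3.1 Insertion.** By (1), marginalization inserts extra projections into a product. To measure their effect, define
$$\Psi_m(x)=\cos^{m+1}\left(\frac{\arccos x}{m+1}\right),\qquad 0\le x\le1 .$$
Thus $\Psi_0(x)=x$ and $\Psi_1(x)=(1+x)/2$. The function increases with $x$ and, by concavity of $\log\cos$, with $m$. For $0\le n\phi\le\pi/2$, induction on $n$ gives $\cos n\phi\le\cos^n\phi$ and $\sin n\phi\le n\cos^{n-1}\phi\,\sin\phi$. Integrating the second inequality with $n=m+1$ yields
$$1-\Psi_m(x)\ge\frac{1-x}{m+1}. \tag{2}$$

**Lemma 1** *If $A_0,\dots,A_m$ are contractions and $Q_1,\dots,Q_m$ are orthogonal projections on a real Hilbert space, then*
$$\|A_mQ_mA_{m-1}\cdots Q_1A_0\|\le\Psi_m\big(\|A_mA_{m-1}\cdots A_0\|\big).$$

The case $m=1$ is a form of the inequality of Buzano (1974).

*Proof:* Let $S$ be the product on the left, let $f_0$ be a unit vector with $Sf_0\ne0$, and put $Q_{m+1}=I$. Define unit vectors $f_i$ and angles $\theta_i\in[0,\pi/2)$ by
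$$Q_iA_{i-1}f_{i-1}=(\cos\theta_i)f_i,\qquad i=1,\dots,m+1 .$$
Then $\langle f_i,A_{i-1}f_{i-1}\rangle=\cos\theta_i$ and $\|Sf_0\|=\prod_i\cos\theta_i$.

Put $a_i=A_{i-1}\cdots A_0f_0$ and $\gamma_i=\arccos\langle f_i,a_i\rangle$, so that $\gamma_1=\theta_1$. The vectors $A_i^*f_{i+1}$ and $a_i$ have norm at most one, and their components along $f_i$ are $\cos\theta_{i+1}$ and $\cos\gamma_i$. Applying the Cauchy–Schwarz inequality to their remaining components gives
$$\cos\gamma_{i+1}=\langle A_i^*f_{i+1},a_i\rangle\ge\cos\theta_{i+1}\cos\gamma_i-\sin\theta_{i+1}\sin\gamma_i .$$
Hence $\gamma_{i+1}\le\gamma_i+\theta_{i+1}$, and $\sum_i\theta_i\ge\gamma_{m+1}\ge\arccos\|A_m\cdots A_0\|$. The result follows because $\log\cos$ is concave and decreasing. ■

**3.2 Realization.** To prove optimality we must turn arrangements of subspaces into target distributions. Fix a finite list of samplers. A *configuration* is a finite family of vectors $a_\alpha$ in a Euclidean space, each with a nonempty *label* $L_\alpha\subseteq\{1,\dots,J\}$. We require that, for every step $D$ of the listed samplers, the vectors with $L_\alpha\subseteq D$ be linearly independent. Let $V_D$ be their span, let $Q_D$ be the orthogonal projection onto $V_D$, and put $T_v=Q_{D_1}\cdots Q_{D_n}$. The $Q_D$ satisfy (1).

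Under direct sums of configurations, norms and spectral radii combine by taking maxima. Complex configurations are also allowed, since replacing each vector $a$ with the pair $a,\mathrm ia$ gives a real configuration with the same norms and spectral radii.

**Lemma 2** *For every configuration there is a sequence of targets, each with a positive density on a unit cube, along which $\|F_v\|\to\|T_v\|$ and $r(F_v)\to r(T_v)$ for every listed sampler $v$.*

The proof represents each vector by a normal variable that can be recovered only from all the components in its label. It borrows the ideas of secret sharing (Shamir, 1979) and of small-bias distributions (Naor and Naor, 1993).

*Proof:* For each $j$, add a vector with label $\{j\}$ orthogonal to all the others. Every $T_v$ annihilates it. Then perturb the vectors, in a larger space, so that they are all linearly independent. The independence requirement makes each relevant $Q_D$ continuous under this perturbation. We may therefore assume that the Gram matrix $\Sigma$ is nonsingular.

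Let $Y=(Y_\alpha)\sim\mathrm N(0,\Sigma)$, and let $G_D$ be conditional expectation given $\{Y_\alpha:L_\alpha\subseteq D\}$. The Wiener chaos decomposition identifies the square-integrable mean-zero functions of $Y$ with the direct sum, over $k\ge1$, of the $k$th symmetric tensor powers of $\operatorname{span}\{a_\alpha\}$. On the $k$th summand $G_D$ acts as $Q_D^{\otimes k}$ (Janson, 1997, Chapter 4). Any product of the $G_D$ thus has the same norm as the corresponding product of the $Q_D$. Taking powers shows that it also has the same spectral radius.

We now define the target. Under Lebesgue measure $\mu$, let the *shares* $R_{\alpha j}$, $j\in L_\alpha$, be independent and uniform on the group $[0,1)^2$ with addition modulo one. Let $X_j$ consist of all the shares with second index $j$. For $\lambda>0$, put
$$S_\alpha=(S_\alpha',S_\alpha'')=\sum_{j\in L_\alpha}R_{\alpha j},\qquad U_\alpha=S_\alpha'+\lambda(S_\alpha'')^2\bmod1,\qquad Y_\alpha=\Phi^{-1}(U_\alpha),$$
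where $\Phi$ is the standard normal distribution function. Let $d\pi=w(Y)\,d\mu$, where $w$ is the ratio of the $\mathrm N(0,\Sigma)$ density to the $\mathrm N(0,I)$ density. Then $Y\sim\mathrm N(0,\Sigma)$ under $\pi$, and
$$E_Df=\mathrm E_\mu(fw\mid X_D)\big/\mathrm E_\mu(w\mid X_D). \tag{3}$$
Under $\mu$, the vector $X_D$ determines the $Y_\alpha$ with $L_\alpha\subseteq D$ and is independent of the collection of all the others. So $E_D$ acts as $G_D$ on functions of $Y$. Being self-adjoint, it also preserves their orthogonal complement. It remains to show that the norm of $F_v$ on this complement tends to zero as $\lambda\to\infty$.

Work in complex $L^2(\pi)$, and write $R_{-\alpha}$ for the shares whose first index is not $\alpha$. Let $\Pi_\alpha$ be conditional expectation given $(Y_\alpha,R_{-\alpha})$. The groups of shares for different $\alpha$ are independent given $Y$, so the $\Pi_\alpha$ commute and their product is conditional expectation given $Y$. It therefore suffices to prove $\|(I-\Pi_\alpha)F_v\|\to0$ for each $\alpha$. Fix $\alpha$, and let $\mathcal K$ be the range of $\Pi_\alpha$.

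For a nontrivial character $\psi(s',s'')=e^{2\pi\mathrm i(ks'+ls'')}$, we have
$$\big|\Pi_\alpha\psi(S_\alpha)\big|=\left|\int_0^1e^{2\pi\mathrm i(ls-k\lambda s^2)}\,ds\right|\le\delta:=c\lambda^{-1/2}, \tag{4}$$
with $c$ an absolute constant. Indeed, the integral vanishes if $k=0$, and otherwise we complete the square and use the boundedness of Fresnel integrals.

Let $\chi=\prod_{j\in L_\alpha}\chi_j(R_{\alpha j})$ be a character of the shares of $\alpha$. Its *sector* is the space of functions $\chi\cdot g(S_\alpha,R_{-\alpha})$. Two characters have the same sector exactly when their ratio is a character of $S_\alpha$. For any $j_0\in L_\alpha$, the shares $R_{\alpha j}$ with $j\ne j_0$ are uniform and independent of $(S_\alpha,R_{-\alpha})$ under $\pi$. Fourier expansion in these shares shows that $L^2(\pi)$ is the orthogonal sum of the sectors. The sectors are the joint eigenspaces of the translations of the shares of $\alpha$ that fix $S_\alpha$. These translations commute with every $E_D$, so every $E_D$ preserves each sector. We use two further facts.

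(a) If $L_\alpha\subseteq D$, then $E_D$ preserves every space $\chi\mathcal K$. This follows from (3).

(b) If $L_\alpha\not\subseteq D$, then $E_D$ either annihilates a given sector or maps it into $\chi\mathcal K$, where $\chi$ is a character of that sector with $\chi_j=1$ for all $j\in L_\alpha\setminus D$.

To see (b), choose $j_0\in L_\alpha\setminus D$ and represent the sector by its unique character with $\chi_{j_0}=1$. A nonzero function $\chi g$ in the range of $E_D$ does not depend on $R_{\alpha j_0}$, so $g$ does not depend on $S_\alpha$. Nor does the function depend on any other $R_{\alpha j}$ with $j\notin D$, which forces $\chi_j=1$.

Each $j\in L_\alpha$ is sampled in some step of $v$, and that step is of type (b). By (a) and (b), $F_v$ maps the sector of the trivial character into $\mathcal K$, where $I-\Pi_\alpha$ vanishes. Consider any other sector that no step annihilates. The characters supplied by (b) cannot all coincide, for their common value would be trivial. Two successive factors of type (b) therefore have characters $\chi\ne\chi'$. The first maps into $\chi\mathcal K$, the factors between them preserve that space, and the second projects onto a subspace of $\chi'\mathcal K$. By (4), $|\langle\chi f,\chi'f'\rangle|\le\delta\|f\|\|f'\|$ for $f,f'\in\mathcal K$. Hence $F_v$ has norm at most $\delta$ on this sector, and $\|(I-\Pi_\alpha)F_v\|\le\delta$. ■

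**3.3 Reduction.** If one of two adjacent steps conditions on a superset of the other's conditioning set, it can be deleted without changing $F_v$. A sampler is *reduced* once no such deletion is possible. In *cyclic* reduction we also regard the last and first steps as adjacent; this preserves the spectral radius.

The next lemma shows that, apart from deletions of this kind, inner products involving words in projections can be prescribed freely. Let $A$ and $B$ be subsets of a finite alphabet. We *shorten* a word by repeatedly deleting one of two equal adjacent letters, a first letter in $A$, or a last letter in $B$. A word, possibly empty, is *irreducible* if no deletion applies. For $y=y_1\cdots y_l$ write $Q_y=Q_{y_1}\cdots Q_{y_l}$, with $Q_y=I$ if $y$ is empty.

**Lemma 3** *Let $x$ be an irreducible word of length at most $N$. There are orthogonal projections $Q_s$, one for each letter, and vectors $g,h$ in a real Euclidean space with the following properties. We have $Q_sg=g$ for $s\in A$ and $Q_sh=h$ for $s\in B$. For every word $y$ of length at most $N$, $\langle g,Q_yh\rangle$ is one if $y$ equals or shortens to $x$, and is zero otherwise. If $x$ is empty, we may take $Q_s=0$ for all $s\notin A\cup B$.*

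*Proof:* Under the conditions on $g$ and $h$, shortening does not change $\langle g,Q_yh\rangle$, so we need only consider irreducible $y$. By taking direct sums and rescaling $h$, we see that the attainable arrays of these inner products form a linear space.

Given an irreducible word $y'$ of length $n\ge1$, choose unit vectors $u_0,\dots,u_{n+1}$ with inner product $1/4$ between neighbors and zero otherwise. Tag $u_0$ with the letters of $A$, $u_{n+1}$ with those of $B$, and $u_i$ with $y_i'$ for $1\le i\le n$. Neighbors share no tag, so the sum $Q_s$ of $u_iu_i^*$ over the vectors tagged $s$ is a projection. Take $g=u_0$ and $h=u_{n+1}$. Among words $y$ of length at most $n$, the inner product $\langle g,Q_yh\rangle$ is nonzero exactly when $y=y'$. For the empty word, take $g=h\neq0$ and all $Q_s=I$. Ordered by length, these arrays form a triangular system with nonzero diagonal, so every array is attainable.

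Finally, a word containing a letter outside $A\cup B$ never shortens to the empty word. If $x$ is empty, setting the projections for these letters to zero changes none of the prescribed values. ■

## 4 PCG Theory

We begin with an arbitrary parent, marginalized in an arbitrary set $\mathcal M$ of steps, with the order of the steps unchanged. (If a permutation is also applied, the comparison is with the permuted parent.) Let $m_p$ be the number of steps in $\mathcal M$ that are neither first nor last in the $p$-step-lagged sampler, and put
$$m=\max_pm_p\le\min(|\mathcal M|,P-2).$$

**Theorem 1** *For every target, $\tilde\rho_p\le\Psi_{m_p}(\rho_p)$ for all $p$, and*
$$\tilde r\le\tilde\beta\le\Psi_m(\beta)\le1-\frac{1-\beta}{m+1}. \tag{5}$$
*For every $P$, $\mathcal M$, and $b\in[0,1]$, there are an ordinary parent, a marginalization in the steps $\mathcal M$, and targets with positive densities along which $\beta\to b$ and $\tilde\beta\to\Psi_m(b)$. If $m$ is fixed and $P$ may grow, we can also arrange that $\beta\to b$ and $\tilde r\to\Psi_m(b)$.*

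The case $m_p=0$ recovers Theorem 2 of van Dyk and Park. The extremal examples use equally spaced lines, a device familiar from the quantum Zeno effect and from Recht and Ré (2012).

*Proof:* Let $D_p\subseteq C_p$ be the new conditioning sets. For each marginalized step, write $E_{D_p}$ as $E_{C_p}E_{D_p}$, reversing the two factors if the step comes first. Extra factors at the ends of the product cannot increase its norm, and Lemma 1 applies to the remaining $m_p$ extra factors. This proves the first inequality. Choosing $p$ with $\rho_p=\beta$ and using (2) gives (5).

For optimality, give each block two components. Let each step in $\mathcal M$ also sample the first component of the cyclically next block. Then $D_p\subseteq C_{p'}$ only if $p=p'$. Hence any subspaces $V_{D_p}\subseteq V_{C_p}$, equal when $p\notin\mathcal M$, come from a configuration. Relabel cyclically so that $m_0=m$. Put $\theta=\arccos b$, and let $\ell(\phi)$ be the line at angle $\phi$ in the plane. We take a direct sum of $P$ planes.

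In plane $0$, both samplers use $\ell(0)$ in Step 1 and $\ell(\theta)$ in Step $P$. The parent uses the whole plane in all other steps. The marginalized sampler does the same, except that its $i$th marginalized interior step uses $\ell\{i\theta/(m+1)\}$. On this plane $\rho_0=b$ and $\tilde\rho_0=\Psi_m(b)$.

In plane $q$, for $1\le q<P$, both samplers use $\ell\{i\theta/(P-1)\}$ in Step $q+1+i$, where $0\le i<P$ and steps are counted modulo $P$. On this plane $\rho_q=\tilde\rho_q=\Psi_{P-2}(b)\ge\Psi_m(b)\ge b$. Also $\rho_0\le b$, because the lines of Steps $q$ and $q+1$ meet at angle $\theta$.

The direct sum has $\beta=b$ and $\tilde\beta\ge\Psi_m(b)$. Lemma 2 and (5) give the required targets.

For the last assertion, take $P=m+k+1$ and $\mathcal M=\{2,\dots,m+1\}$. Use the construction of plane $0$ for Steps $1,\dots,m+2$, followed by the lines $\ell\{(1-i/k)\theta\}$ for $1\le i<k$. Then
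$$b\cos^k(\theta/k)=r\le\beta\le b,\qquad\tilde r=\Psi_m(b)\cos^k(\theta/k).$$
Apply Lemma 2 and let $k\to\infty$. ■

Theorem 1 uses only the positions of the marginalized steps. We now take account of what they sample. From here on the parent is ordinary, and a *PCG sampler* is any sampler obtained from it by marginalization and permutation in which no conditioning set is empty. (A step that conditions on nothing yields independent draws.) Let
$$\mathcal I(D)=\{p:D\subseteq C_p\}$$
be the set of blocks that step $D$ samples in their entirety. In a reduced sequence of steps we look for two patterns.

- A *full sweep* is a run of consecutive steps that reads, forwards or backwards, as $D,C_{a+1},\dots,C_{b-1},D'$, where $1\le a<b\le P$, $\mathcal I(D)\supseteq\{1,\dots,a\}$, and $\mathcal I(D')\supseteq\{b,\dots,P\}$.
- A *half sweep* is a pair of adjacent steps $D,D'$, in either order and not contained in a full sweep, such that $\mathcal I(D)$ omits exactly one block $s$ and $s\in\mathcal I(D')$.

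The *score* is the number of runs that are full sweeps plus half the number of half sweeps. To score against the $p$-step-lagged parent, we first renumber the blocks in that order. Against this parent, let $\kappa_{pq}$ be the score of the reduced $q$-step-lagged PCG sampler. Let $\kappa_p$ be the score per period when the cyclically reduced PCG sampler is repeated indefinitely. We use the convention $0^0=1$.

**Theorem 2** *For every ordinary parent, every PCG sampler derived from it, and every target,*
$$\tilde\rho_q\le\rho_p^{\kappa_{pq}},\qquad\tilde r\le\rho_p^{\kappa_p},\qquad\tilde\beta\le\beta^{\min_p\max_q\kappa_{pq}},\qquad\tilde r\le\beta^{\min_p\kappa_p}. \tag{6}$$
*For each such pair of samplers, increasing any of these exponents makes the corresponding inequality false for some target with a positive density. In particular, $\tilde\beta\le\beta$ holds for all targets if and only if $\min_p\max_q\kappa_{pq}\ge1$.*

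In Sampler 2.4 every adjacent pair of steps is a full sweep, so $\kappa_{pq}=2$ and $\kappa_p=3$. Sampler 2.3 reduces cyclically to three steps, which sample $X$, $(W,Y)$, and $(W,Z)$. It has one full sweep per period for the order $Z,W,X,Y$, and scores zero for the other three lags. Thus $\tilde r\le\rho_3$ always holds, but $\tilde r\le\beta^\kappa$ fails for some target however small $\kappa>0$ is.

We deduce optimality from the following lemma. In it we allow a fictitious step $\{0\}$, which is incomparable with all the other steps and has $\mathcal I(\{0\})=\emptyset$.

**Lemma 4** *Let $v$ be a cyclically reduced PCG sampler, or a reduced PCG sampler followed by $\{0\}$. Let $\kappa$ be its score per period, and let $\kappa'>\kappa$. There are $c,c'>0$ such that, for every $\epsilon\in(0,1)$, some configuration satisfies*
$$\|Q_{C_1}\cdots Q_{C_P}\|\le c'\epsilon,\qquad r(T_v)\ge c\,\epsilon^{\kappa'} .$$
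*The configuration also serves for the steps deleted in the reduction.*

*Proof of Theorem 2:* Renumber so that $p=0$, and write $F=E_{C_1}\cdots E_{C_P}$. By (1), the product over a full sweep is $E_DFE_{D'}$ or its adjoint, so its norm is at most $\rho_0$. For a half sweep, $E_{D'}\le E_{C_s}$ and (1) give
$$\|E_DE_{D'}\|^2=\|E_DE_{D'}E_D\|\le\|E_DE_{C_s}E_D\|=\|E_DFE_D\|\le\rho_0 .$$

Call $C_2,\dots,C_{P-1}$ the *inner* steps and all other steps *marked*. A *link* is a run from one marked step to the next. The ends of a full sweep are marked and its other steps are inner, so every full sweep is a link. Distinct full and half sweeps therefore overlap at most in an end step, which can be duplicated because $E_D^2=E_D$. Submultiplicativity gives the first inequality in (6). Applying the same argument to $k$ periods, taking $k$th roots, and letting $k\to\infty$ gives the second. The last two follow by choosing $p$ with $\rho_p=\beta$.

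Now let $\kappa''>\kappa_p$, and apply Lemma 4 with $\kappa_p<\kappa'<\kappa''$. For small $\epsilon$ we have $c\epsilon^{\kappa'}>(c'\epsilon)^{\kappa''}$, so Lemma 2 gives a target with $\tilde r>\rho_p^{\kappa''}\ge\beta^{\kappa''}$. This proves that the second and fourth exponents are optimal.

For the first, append $\{0\}$ to the reduced $q$-step-lagged sampler $v$. The new step belongs to no sweep, so the score per period is $\kappa_{pq}$. Since $r(T_vQ_{\{0\}})\le\|T_v\|$, the same argument applies after the vectors labeled $\{0\}$ are discarded.

For the third, fix $p$ minimizing $\max_q\kappa_{pq}$, and let $\kappa'$ exceed this value. Take the direct sum over $q$ of the configurations just obtained, with a common $\epsilon$. It has $\beta\le\rho_p=O(\epsilon)$, while every $\tilde\rho_q$ is at least a constant multiple of $\epsilon^{\kappa'}$. We conclude as before. ■

*Proof of Lemma 4:* Some step of $v$ samples all of block 1 and is therefore marked. Replacing $v$ with three copies of itself triples $\kappa$ and cubes the spectral radius, so we may assume that there are $n\ge3$ marked steps. Call them $D_1,\dots,D_n$, with indices modulo $n$, and put $\mathcal I_i=\mathcal I(D_i)$. Let $x_i$ be the word, in the alphabet $\{2,\dots,P-1\}$, formed by the inner steps of link $i$, which runs from $D_i$ to $D_{i+1}$. Since $v$ is cyclically reduced, $x_i$ is irreducible when $A$ and $B$ are the letters in $\mathcal I_i$ and $\mathcal I_{i+1}$.

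In a half sweep, the step that omits exactly one block is marked, and we say that it *owns* the half sweep. The owner is unique, because two adjacent steps that omit different single blocks form a full sweep. Let $t>0$ be small. Put $\xi_i=t\sqrt\epsilon$ if link $i$ is a full sweep or contains a half sweep owned by $D_i$, and $\xi_i=t$ otherwise. Define $\eta_i$ in the same way with $D_{i+1}$ in place of $D_i$. With $\tau_i=\xi_i\eta_i$, we have
$$\tau:=\prod_{i=1}^n\tau_i=t^{2n}\epsilon^\kappa .$$

*The configuration.* We define projections $Q_2,\dots,Q_{P-1}$ on the complexification of an orthogonal sum of real spaces, and write $M=Q_2\cdots Q_{P-1}$. For each $i$ there are three summands. The first is supplied by Lemma 3 for $x_i$, with $N=P$, and contains vectors $g_i$ and $h_i$. The second is spanned by a unit vector $o_i$, which $Q_s$ fixes if $s\in\mathcal I_i$ and annihilates otherwise. The third is a plane containing a correction vector $c_i$. For a complex number $z$ with $|z|=1$, put
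$$e_i=\sigma_io_i+\xi_ig_i+z\,\eta_{i-1}h_{i-1}+c_i,$$
where $\sigma_i>0$ is chosen to make $\|e_i\|=1$.

On the correction plane we take $c_i=0$ and all $Q_s=I$, unless $\mathcal I_i$ contains $1$ and $P$ and omits at least two blocks, say $s<s'$. In that case we replace $Q_s$ and $Q_{s'}$ on this plane with projections onto lines. If both lines contain $c_i$, then $\langle c_i,Mc_i\rangle=\|c_i\|^2$. If they lie at angles $\pm\pi/3$ from $c_i$, the value is $-\|c_i\|^2/8$. The other contributions to $\langle e_i,Me_i\rangle$ are real, free of $z$, and $O(t^2)$. We can therefore arrange that $\langle e_i,Me_i\rangle=0$ with $\|c_i\|=O(t)$.

Take inner products to be linear in the second argument. For a word $y$ of length at most $P$, the construction gives
$$\langle e_i,Q_ye_{i+1}\rangle=\begin{cases}z\tau_i&\text{if }y\text{ equals or shortens to }x_i,\\0&\text{otherwise,}\end{cases} \tag{7}$$
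and taking adjoints gives $\langle e_{i+1},Q_ye_i\rangle\in\{0,\bar z\tau_i\}$. For distinct indices that are not neighbors, these inner products vanish. The diagonal term $\langle e_i,Q_ye_i\rangle$ is free of $z$, has modulus at most one, and is $O(t^2)$ if $y$ has a letter outside $\mathcal I_i$. These estimates are uniform in $\epsilon$. In particular, the Gram matrix of the $e_i$ is $I+O(t^2)$.

Give $e_i$ the label $D_i$. For $1<s<P$, the range of $Q_s$ contains every $e_i$ with $s\in\mathcal I_i$; extend these vectors to a basis of the range using vectors labeled $C_s$. No step other than $C_s$ contains this label. We obtain a configuration in which $Q_{C_s}=Q_s$ for inner steps and $V_D=\operatorname{span}\{e_i:D_i\subseteq D\}$ for all other steps.

*The parent.* To bound $\|Q_{C_1}MQ_{C_P}\|$, it suffices to show that $\langle e_i,Me_j\rangle=O(\epsilon)$ whenever $1\in\mathcal I_i$ and $P\in\mathcal I_j$. If $j=i+1$ and this term is nonzero, then by (7) the word $2\cdots(P-1)$ equals or shortens to $x_i$. Link $i$ is then a full sweep, and $\tau_i=t^2\epsilon$. The case $j=i-1$ is the same with the link read backwards.

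If $j=i$ and $\mathcal I_i$ omits at least two blocks, the term is zero by the choice of $c_i$. If $\mathcal I_i$ omits only $s$, the term equals
$$\|Q_se_i\|^2=\xi_i^2\|Q_sg_i\|^2+\eta_{i-1}^2\|Q_sh_{i-1}\|^2 .$$
The first summand is $O(\epsilon)$ if $\xi_i=t\sqrt\epsilon$. Otherwise the step after $D_i$ does not sample all of block $s$. That step cannot be inner, for it would contain $D_i$, whereas $v$ is cyclically reduced. Thus $x_i$ is empty and $s\notin\mathcal I_i\cup\mathcal I_{i+1}$, so $Q_sg_i=0$ by Lemma 3. The second summand is treated in the same way.

*The PCG sampler.* Put $T=Q_{D_1}Q_{x_1}\cdots Q_{D_n}Q_{x_n}$, so that $r(T)=r(T_v)$. The dimension $d$ of the space does not depend on $t$, $\epsilon$, or $z$. Fix $k>d$ with $k\kappa/(k-d)\le\kappa'$. If $\Gamma_D$ is the Gram matrix of the spanning vectors of a marked step $D$, then
$$Q_D=\sum_{i,j}e_i(\Gamma_D^{-1})_{ij}e_j^*,\qquad\Gamma_D^{-1}=\sum_{l\ge0}(I-\Gamma_D)^l .$$

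Substitution expresses $\langle e_1,T^ke_1\rangle$ as an absolutely convergent sum over closed walks on the cycle $1,\dots,n$. During each factor $Q_{x_j}$, even if $x_j$ is empty, the walk makes one move or pauses. During each factor $Q_{D_j}$, it must lie among the indices $i$ with $D_i\subseteq D_j$, and it may make any number of moves among them. A move across link $i$ has weight $0$ or $\pm z\tau_i$ forwards, and $0$ or $\pm\bar z\tau_i$ backwards. The weight of a pause is a diagonal term.

The Fourier coefficient of $z^{kn}$ collects the walks that wind $k$ times around the cycle. Such a walk with $l$ backward moves has $kn+2l$ moves in all, and its weight has modulus at most $\tau^kt^{4l}$. There are at most $K^{l+1}$ such walks, where $K$ depends only on $kn$. Those with $l\ge1$ therefore contribute $O(t^4)\tau^k$.

Among the walks with no backward move, one stays at $j$ during each $Q_{D_j}$ and moves to $j+1$ during each $Q_{x_j}$. It contributes $\tau^k$. Any other such walk first departs from this one in one of two ways.

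- It moves from $j$ to $j+1$ during $Q_{D_j}$. A nonzero weight requires that $x_j$ be empty and $D_{j+1}\subseteq D_j$, which is impossible because $v$ is cyclically reduced.
- It pauses at $j$ during $Q_{x_j}$. This requires $D_j\subseteq D_{j+1}$, so $x_j$ is nonempty. The first letter of $x_j$ lies outside $\mathcal I_j$, so the pause has weight $O(t^2)$.

The coefficient is thus $\tau^k\{1+O(t^2)\}$, uniformly in $\epsilon$. Fix $t$ so small that its modulus is at least $\tau^k/2$. Then $\|T^k\|\ge\tau^k/2$ for some $z$.

Finally, in Schur form $T$ is the sum of a diagonal matrix of norm $r(T)\le1$ and a strictly triangular matrix of norm at most two. In the expansion of $T^k$, terms with $d$ or more strictly triangular factors vanish. Hence $\|T^k\|\le2^{k+d}r(T)^{k-d}$, and $r(T)\ge c\,\epsilon^{k\kappa/(k-d)}\ge c\,\epsilon^{\kappa'}$. ■

Both theorems describe the parent through its maximal autocorrelations. With two steps we could use its spectral radius instead, since $\tilde r=\tilde\beta^2\le\beta^2=r$. With more steps no guarantee of this kind is possible.

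**Theorem 3** *For every ordinary Gibbs sampler with $P\ge3$ and every $\epsilon>0$, there is a target with a positive density such that $r<\epsilon$, while $\tilde r>1-\epsilon$ for every PCG sampler with at least one marginalized step.*

The proof prescribes a compression of a product of projections, in the spirit of Bourin (2003). It uses the function $1-(1-\zeta)^\alpha$, familiar from the theory of Ritt operators (Dungey, 2011).

*Proof:* By Lemma 2, it suffices to find a configuration with $r=0$ and every $\tilde r$ close to one.

*Nearly equal vectors.* Let $H$ be the orthogonal sum of a line, spanned by a unit vector $u$, and one copy of $\mathbb C^3$ for each component $j$. Define projections $Q_1,\dots,Q_{P-1}$ to be the identity on every summand, with the following exceptions. If $j$ lies in block $p<P$, choose $p'<P$ with $p'\ne p$. On copy $j$, let $Q_p$ project onto the span of $(1,1,1)$, and let $Q_{p'}$ project onto the first two coordinates. Let $g_j=(1,0,0)$ in copy $j$, and put $f_j=u+\gamma g_j$ with $\gamma>0$. The $f_j$ are linearly independent, and $Q_pf_j=f_j$ whenever $p<P$ and $j\in C_p$.

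Put $M=Q_1\cdots Q_{P-1}$ and $V=\operatorname{span}\{f_j:j\in C_P\}$, and let $\Pi$ project onto $V$. For $j,j'\in C_P$,
$$\langle f_j,f_{j'}\rangle=1+\gamma^2\delta_{jj'},\qquad\langle f_j,Mf_{j'}\rangle=1+\gamma^2\delta_{jj'}/3 .$$
So $A=\Pi M|_V$ is positive semidefinite, with $\|A\|<1$. For $j\in C_P$, the vectors $Mg_j$ and $M^*g_j$ are $(1,1,1)/3$ and $(1,1,0)/3$ in some order. Hence the vectors $f_j,Mf_j,M^*f_j$, for $j\in C_P$, are linearly independent. It follows that
$$y\mapsto(\Pi My,\ \Pi M^*y)\quad\text{maps }V^\perp\text{ onto }V\oplus V. \tag{8}$$

*Attainable compressions.* Call a pair $(G,K)$ of square matrices *attainable* if $G=W^*W$ and $K=W^*Q_1'Q_2'W$ for some matrix $W$ and orthogonal projections $Q_1',Q_2'$. Attainable pairs form a convex cone. It is closed under compression to subspaces and under tensoring both entries with a positive semidefinite matrix.

The set $\Omega$ of scalars $\omega$ for which $(1,\omega)$ is attainable is convex. It contains $1$ and $-1/8$, as in the proof of Lemma 4. Taking $W=(1,0)^{\mathsf T}$ and the lines through $(1,1)$ and $(1,\pm\mathrm i)$ shows that it contains $(1\pm\mathrm i)/4$. Hence $\Omega$ contains a closed disc of some radius $\delta>0$ about zero. Any $K$ can be written as $\sum_{l=0}^3\mathrm i^lK_l$ with $0\le K_l\le\|K\|I$. Adding the pairs $(K_l/\delta,\mathrm i^lK_l)$ and $(G-\sum_lK_l/\delta,0)$ shows that
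$$(G,K)\text{ is attainable whenever }G\ge(4\|K\|/\delta)I. \tag{9}$$

Let $\phi(\zeta)=1-(1-\zeta)^\alpha$. On the unit circle, $\phi(\zeta)$ is a convex combination of $1$ and a number $1-2^\alpha e^{\mathrm i\vartheta}$ with $|\vartheta|\le\alpha\pi/2$. Fix $\alpha>0$ so small that all these values lie in $\Omega$. With $b_\zeta=(1,\zeta,\dots,\zeta^{L-1})^{\mathsf T}$, let $Z$ be the average of $\phi(\zeta)b_\zeta b_\zeta^*$ over the circle. This Toeplitz matrix is real and strictly triangular, because $\phi$ is analytic in the disc, has real Taylor coefficients, and vanishes at zero.

The average of $b_\zeta b_\zeta^*$ is $I$. Thus $(I,Z)$ lies in the convex hull of a compact set of attainable pairs and is attainable. In particular, $\|Z\|\le1$. Put $x=L^{-1/2}(1,\dots,1)^{\mathsf T}$. Fejér's theorem gives $\nu:=\langle x,Zx\rangle\to\phi(1)=1$ as $L\to\infty$, and consequently $\|Zx-x\|$ and $\|Z^*x-x\|$ tend to zero.

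*The last step of the parent.* Identify $V$ with $V\otimes x$, and put $V'=V\otimes x^\perp$. On $V\oplus V'$, the nilpotent operator $N=\nu^{-1}A\otimes Z$ has the form
$$N=\begin{pmatrix}A&B_1\\B_2^*&K\end{pmatrix},\qquad\|B_1\|,\|B_2\|\to0\quad\text{as }L\to\infty .$$
Compressing $(\nu^{-1}A\otimes I,N)$ to $V'$ gives an attainable pair $(G,K)$ with $G\le\nu^{-1}\|A\|I$. A fixed right inverse of the map in (8) gives $R:V'\to V^\perp$ with $\Pi MR=B_1$, $\Pi M^*R=B_2$, and $\|R\|\to0$. For large $L$, the pair $(I-R^*R-G,-R^*MR)$ is attainable by (9). Adding $(G,K)$, we obtain a map $W:V'\to H'$ and projections $Q_1',Q_2'$ on a finite-dimensional space $H'$ such that
$$W^*W=I-R^*R,\qquad W^*Q_1'Q_2'W=K-R^*MR .$$

For $p<P$, let $V_{C_p}\subseteq H\oplus H'$ be the range of $Q_p\oplus Q_p'$, where $Q_p'=I$ for $p>2$. Let $V_{C_P}$ be the range of the isometry
$$V\oplus V'\ni(y,y')\mapsto(y+Ry',\,Wy').$$
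Under this isometry, the compression of $Q_{C_1}\cdots Q_{C_{P-1}}$ to $V_{C_P}$ is $N$. The parent therefore has $r=0$.

*The PCG samplers.* Give $f_j$ the label $\{j\}$, and extend $\{f_j:j\in C_p\}$ to a basis of $V_{C_p}$ using vectors labeled $C_p$. For a marginalized step $D$, the space $V_D=\operatorname{span}\{f_j:j\in D\}$ has dimension between $1$ and $J$. Rotate a given PCG sampler so that it begins with such a step, and let $S$ be the restriction of its product of projections to $V_D$.

Fix $j\in D$. The subspace of every step contains some $f_{j'}$, which lies within $2\gamma$ of $f_j$. Telescoping gives $\|Sf_j-f_j\|\le2P\gamma$, and $\|f_j\|\ge1$. So the smallest singular value of $I-S$ is at most $2P\gamma$, and the others are at most two. Hence
$$(1-\tilde r)^J\le|\det(I-S)|\le2^JP\gamma .$$
Taking $\gamma$ small makes $\tilde r>1-\epsilon$ for all these samplers at once. ■

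## 5 Concluding Remarks

Marginalization can increase the cyclic-permutation bound, but it cannot shrink $1-\beta$ by more than a factor of $m+1$. Because Lemma 1 allows arbitrary contractions, this guarantee remains valid when the unmarginalized steps are Metropolis–Hastings updates or other kernels that preserve the target. For an ordinary parent, the scores of Theorem 2 can be read from the steps alone. They can be used to choose among marginalizations and orderings before anything is known about the target.

The optimality statements concern the worst case over all targets. The distributions supplied by Lemma 2 have positive densities but are highly oscillatory, and they do not call into question the gains that PCG samplers achieve in applications. Sampler 2.2 shows that the original inequality can fail for a normal target. We have not determined the optimal bounds within the normal family or other restricted classes of models.
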